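\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\pr}{\mathrm{proj}}
\newcommand{\bi}{\mathrm{bip}}
\newcommand{\Bern}{\mathrm{Bernoulli}}

\title{The Information Lost by One-Mode Projection: Sharp Misclustering Exponents for Bipartite Networks with Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A bipartite network is often clustered through its one-mode projection, which counts the common neighbours of each pair of nodes of one type. This is widely believed to lose information about communities. Proving it requires a lower bound for every function of an exactly observed integer Gram matrix.

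We prove such a bound for dense bipartite blockmodels with $n$ countries, $m$ resolutions, any fixed number of communities, and covariates on both node types. It holds from the counting bound $m=(1+\varepsilon)n\log n/(4h)$, where $h$ is the entropy of one vote, up to any polynomial $m$. In this range we determine the optimal misclustering exponent and the exact recovery threshold of the projection, and attain them in polynomial time.

The efficiency of the projection relative to the bipartite network is the $R^2$ of an explicit linear regression, and it can be arbitrarily small. In particular, there are models in which the bipartite network permits exact recovery while every method based on the projection fails.
\end{abstract}

\section{Introduction}

Voting records, purchase histories and authorship data are networks with two types of nodes. An analyst who wants to cluster one type can keep the bipartite network, or can replace it by pairwise similarities among the nodes of interest. The second choice makes all the methods for homogeneous networks available. This paper determines what it costs.

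\subsection{Background and Related Work}

Kusari, Roy and Sengupta \cite{krs} combine covariate assisted spectral clustering \cite{bvr} with the heterogeneous blockmodel \cite{sc}, and apply the result to United Nations voting data. A central motivation for their method is that projection may discard information. Larremore, Clauset and Jacobs \cite{lcj} make a similar case. Both papers compare particular algorithms, which leaves open whether a better use of the projection would close the gap.

Much of the theory of bipartite blockmodels is in fact favourable to projection. Methods based on a centred or diagonal deleted Gram matrix have strong recovery guarantees \cite{fp,cai,nst,qing}, and optimal error exponents are known up to constants \cite{bt}. Sharp results are available for the full bipartite network under restrictions on the aspect ratio \cite{za}, and for Gaussian mixtures \cite{nd}. None of these results gives a lower bound that is specific to the projection.

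The closest work concerns sparse hypergraph blockmodels. Algorithms based on the similarity matrix were analysed in \cite{kbg,gj}, with a threshold worse than that of the full hypergraph. Bresler, Guo and Polyanskiy \cite{bgp} then showed that in this regime the hypergraph can be rebuilt from its projection, so that nothing is lost. A lower bound must therefore exclude methods that exploit the arithmetic of the counts. Total variation approximations by matrices with independent entries would do this, but for dense data they need $m$ of order at least $n^3$ \cite{bg,bbn}. For noisy matrix factorization, a transition between Gaussian and non-Gaussian behaviour is discussed in \cite{bcko}.

\subsection{Our Contributions}

Our main result, Theorem~\ref{main}, gives the optimal error exponent of the projection as soon as the network has more entropy than its projection can store. This happens at $m$ of order $n\log n$, where the entries of the projection are still strongly dependent. The lower bound applies to all estimators, with no restriction on computation or stability.

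The key step is a contiguity theorem. Changing the voting rule of one country cannot be reliably detected from the projection, provided that the change is uncorrelated with the vote counts of the communities. Thus the projection retains only the linear part of the evidence in each resolution.

The proof uses several known ideas. These are the hashing of block sources \cite{cg,ill}, the Gaussian behaviour of random projections \cite{df}, and the removal of correlations by revealing random coordinates \cite{mon,rt}. The reduction to testing one node, and the leave-one-out refinement, follow \cite{zz,gmzz}. The exponent of the full network, which we record as a benchmark, needs only these last two standard arguments.

\subsection{Consequences for Voting Data}

For two-valued votes, agreement scores, cosine similarities and their thresholded versions are all functions of the projection. Our lower bound therefore covers every method built on them, including the two homogeneous baselines of \cite{krs} when there are no abstentions. The relevant regime is that of long or pooled voting records. A single annual session has too few resolutions.

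\medskip
Section 2 fixes notation, and Section 3 describes the model and the algorithm. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. All proofs are in Section 7.

\section{Preliminaries on Bipartite Networks and Their Projections}

Let $B\in\{0,1\}^{n\times m}$ record whether country $i$ supports resolution $j$, and let $B_j$ be its $j$th column. The \emph{one-mode projection} is
\[W=BB^\top,\]
including the diagonal. The \emph{misclustering rate} of an estimated labelling is its fraction of errors, minimized over permutations of the labels. \emph{Exact recovery} means that this fraction is zero.

Logarithms are natural, $H$ is Shannon entropy, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. Positive constants $c,C$ may change from line to line. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. Two sequences of laws are \emph{mutually contiguous} if they have the same sequences of events of vanishing probability.

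\section{Methodology}

\subsection{The Bipartite Blockmodel Framework}

The labels $z_i\in\{1,\dots,K\}$ are i.i.d.\ with a strictly positive law $\pi$. Let $Z$ be the $n\times K$ membership matrix and $\Pi=\mathrm{diag}(\pi)$. Resolutions carry i.i.d.\ marks $(p_j,X_j,w_j)$ with a fixed law of finite support. Here $p_j\in(0,1)$ is a latent popularity, $X_j$ is an observed covariate, and $w_j\in\mathbb R^K$ gives the latent leanings of the communities. Given the labels and marks, the votes are independent, with
\[B_{ij}\sim\Bern\bigl(p_j+\theta\,w_j(z_i)\bigr).\]
Country $i$ also has covariates $Y_i$, consisting of $R$ independent draws from $F_{z_i}$. The laws $F_a$ have a common finite support. We work at the scale of exact recovery,
\begin{equation}\label{scale}
\frac{mn\theta^4}{\log n}\to\beta\in(0,\infty),\qquad n\theta^2\to s\in[0,\infty),\qquad \frac{R}{\log n}\to\rho\in[0,\infty).
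\end{equation}
Thus $s>0$ when $m\asymp n\log n$, and $s=0$ when $m\gg n\log n$. Put $\nu=p(1-p)$ and $\Omega=\E ww^\top$.

\subsection{Scores for a Single Resolution}

The standardized community vote counts on resolution $j$ are
\[G_j=n^{-1/2}Z^\top(B_j-p_j\mathbf 1).\]
Given the mark, their limiting law is $G\sim N(\sqrt s\,\Pi w,\nu\Pi)$. In terms of this limit, define
\[
\varphi_a^{\bi}=\begin{cases}\E[w(a)\mid p,X,G]/(\sqrt s\,\nu),&s>0,\\ e_a^\top\E[ww^\top\mid p,X]\,G/\nu^2,&s=0,\end{cases}
\qquad\quad \varphi_a^{\pr}=c_a^\top G,
\]
where
\[c_a=\Sigma^{-1}\Pi\Omega e_a,\qquad \Sigma=\E[\nu GG^\top]=s\,\Pi\,\E[\nu ww^\top]\,\Pi+\E[\nu^2]\,\Pi .\]
Since $\E[\nu\varphi_a^{\bi}G]=\Pi\Omega e_a$, the score $\varphi_a^{\pr}$ is the least squares regression of $\varphi_a^{\bi}$ on $G$ with weight $\nu$.

\subsection{Refined Spectral Clustering Algorithm}

Let $J$ be the centring matrix, that is, the orthogonal projection onto $\mathbf 1^\perp$.

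\medskip\noindent\textbf{Algorithm 1}

\noindent\textbf{Input:} $W$, $Y$ and the model parameters. Write $\varphi=\varphi^{\pr}$. For each country $i$, carry out the following steps.
\begin{enumerate}
\item Delete country $i$. Apply a constant factor approximation to $K$-means to the rows of the best rank $K$ approximation of $JWJ-m\E[\nu]J$.
\item Name the clusters so that their proportions and their block averages of this matrix best match $\pi$ and $m\theta^2\Omega$. If $\rho>0$, also match their covariate frequencies to the $F_a$. Call the resulting membership matrix $\hat Z$.
\item From the remaining countries, form the column means $\hat p_j$ and $\hat G_j=n^{-1/2}\hat Z^\top JB_j$. Give country $i$ the label $a$ that maximizes
\[T_a=\sqrt{\frac{\beta\log n}{m}}\sum_j(B_{ij}-\hat p_j)\varphi_a(\hat G_j)-\frac\beta2\E[\nu\varphi_a^2]\log n+\sum_{r\le R}\log F_a(Y_{ir}).\]
Omit the last term if $\rho=0$.
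\end{enumerate}
\textbf{Output:} These labels, after matching each initial partition to the first one.

\medskip
Because $\varphi^{\pr}$ is linear, the sum over $j$ is a linear combination of entries of $W$. The algorithm therefore never needs $B$.

\section{Theoretical Results: Limits of Clustering from the Projection}

The lower bound has three stages. We first show that the common neighbour counts of one country are almost maximally random given the rest of the projection. We then prove a conditional Gaussian approximation. Together these give a contiguity theorem, from which the error exponent follows.

\subsection{Model Assumptions}

Let $h=\E[-p\log p-(1-p)\log(1-p)]$ and $m_*=n\log n/(4h)$. In addition to \eqref{scale}, we assume the following.
\begin{itemize}
\item[(A1)] $\pi^\top w=0$, $\E[w\mid p,X]=0$, and the rows of $\Omega$ are distinct.
\item[(A2)] $(1+\varepsilon)m_*\le m\le n^C$ for some fixed $\varepsilon,C>0$.
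\item[(A3)] Any permutation of the labels that preserves $\pi$, $\Omega$ and, if $\rho>0$, the $F_a$, also preserves the law of the marks.
\end{itemize}
Under (A1), $p$ is the average support for a resolution, and all communities have the same expected degree. Condition (A2) compares the entropy $nmh$ of $B$ with the maximal entropy $\frac14n^2\log n$ of $W$. Condition (A3) is used only to name the clusters in Algorithm 1.

\subsection{Sharp Misclustering Exponent of the Projection}

For the first three results, fix the labels of $n$ countries, with proportions $\pi+o(1)$. We add one further country, with votes $b\in\{0,1\}^m$.

\begin{definition}
A \emph{tilt} is a function $f(p,G)$ of the popularity and the standardized counts of a column such that
\[\E[f\mid p]=0,\qquad |f|\le C\sqrt{\log n/m}\,(1+|G|),\qquad \sup|f|=o(1),\]
and such that changing one vote changes $f$ by $O(\theta^2)$. The new country \emph{votes with tilt $f$} if, given $B$ and the marks, the $b_j$ are independent $\Bern(p_j+f(p_j,G_j))$.
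\end{definition}

\subsubsection{Entropy of a New Row}

For a set $S$ of resolutions, $B_S$ and $b_S$ denote the restrictions to $S$.

\begin{lemma}\label{spread}
Let $S_0$ contain $m_0\asymp m$ resolutions, where $m_0\ge(1+\varepsilon/2)m_*$, and let each of them use one of two given tilts. Put $W_0=B_{S_0}B_{S_0}^\top$ and $v_0=B_{S_0}b_{S_0}$. With probability tending to one, the realized values satisfy
\[\PP(v_0\mid W_0)\le m^{-n/2}e^{o(m)}.\]
\end{lemma}

Each coordinate of $v_0$ fluctuates on the scale $\sqrt m$, so the bound is essentially the smallest possible. This is the only place where the constant in $m_*$ matters.

\subsubsection{A Conditional Gaussian Approximation}

Let $k\asymp m$ and $\kappa=\log n/k$, and fix popularities $p=(p_1,\dots,p_k)$. A law $\mu$ on $\{0,1\}^k$ is \emph{diffuse} if $\mu\le e^{o(k)}\bigotimes_j\Bern(p_j)$ outside a set of negligible $\mu$-mass. Let $b\sim\mu$, let $\bar b\in[0,1]^k$ satisfy $|\bar b-p|^2=o(k)$, and put
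\[x=b-\bar b,\qquad \omega=\frac{|\E_\mu x|^2}{k}+\frac{\|\E_\mu xx^\top\|_F^2}{k^2}+\frac1k .\]
Let $\xi_1,\dots,\xi_k$ be independent, uniformly sub-Gaussian vectors of fixed dimension, with $\mathrm{Cov}(\xi_j)\succeq cI$ and $\sum_j|\E\xi_j|^2=O(\log n)$. Let $\chi_j=\chi_j(\xi_j)$ be centred real variables with $|\chi_j|\le C\sqrt\kappa(1+|\xi_j|)$ and $\sup|\chi_j|=o(1)$. Define
\[\Phi(\zeta)=\E_\mu\prod_j(1+x_j\chi_j)e^{x_j\zeta^\top\xi_j},\]
\[\mathfrak m=\sum_j\bar b_j(1-\bar b_j)\E[\chi_j\xi_j],\qquad V=\sum_j\bar b_j(1-\bar b_j)\E[\xi_j\xi_j^\top].\]

\begin{lemma}\label{clt}
Let $\mu$ be diffuse and let $A$ be fixed.
\begin{itemize}
\item[(i)] For complex $|\zeta|\le A\sqrt\kappa$,
\[\E\bigl|\Phi(\zeta)e^{-\zeta^\top\mathfrak m-\zeta^\top V\zeta/2}-1\bigr|^2\le n^{o(1)}\omega .\]
\item[(ii)] For real $|\lambda|\le A\sqrt\kappa$ and real $|t|\le c$,
\[\E|\Phi(\lambda+it)|^2\le\exp\Bigl\{C\sum_j\E\chi_j^2+C_A|\lambda|\sqrt{k\log n}\Bigr\}\bigl(e^{-ck|t|^2}+\text{negligible}\bigr).\]
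If the $\xi_j$ are shifted Bernoulli variables, this holds for all $t$ in $[-\pi,\pi]$.
\end{itemize}
\end{lemma}

In words, $\sum_jx_j\xi_j$ remains nearly Gaussian when the $\xi_j$ are known, with an error controlled by two moments of $\mu$.

\subsubsection{Contiguity of Projections}

\begin{theorem}\label{contig}
Assume (A1) and (A2). Let $f_0,f_1$ be tilts with $\E[(f_0-f_1)(p_j,G_j)\,G_j]=0$. Then the two resulting laws of the $(n+1)\times(n+1)$ projection are mutually contiguous.
\end{theorem}

The corresponding laws of the bipartite network can be at Kullback--Leibler distance of order $\log n$. The theorem says that projection erases this difference.

\subsubsection{Misclustering Exponent and Exact Recovery}

For $\star\in\{\pr,\bi\}$, put $\Delta^\star_{aa'}=\beta\,\E[\nu(\varphi_a^\star-\varphi_{a'}^\star)^2]$ and
\begin{equation}\label{exponent}
I^\star=\min_{a\ne a'}\max_{0\le\lambda\le1}\Bigl\{\frac{\lambda(1-\lambda)}2\Delta^\star_{aa'}-\rho\log\sum_yF_a(y)^{1-\lambda}F_{a'}(y)^\lambda\Bigr\}.
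\end{equation}
Explicitly, $\Delta^{\pr}_{aa'}=\beta\,(e_a-e_{a'})^\top\Omega\Pi\Sigma^{-1}\Pi\Omega(e_a-e_{a'})$.

\begin{theorem}\label{main}
Assume (A1) and (A2).
\begin{itemize}
\item[(i)] Every estimator based on $(W,Y)$ has expected misclustering rate at least $n^{-I^{\pr}-o(1)}$. If $I^{\pr}<1$, its probability of exact recovery tends to zero.
\item[(ii)] Under (A3), Algorithm 1 has expected misclustering rate at most $n^{-I^{\pr}+o(1)}$. If $I^{\pr}>1$, its probability of exact recovery tends to one.
\end{itemize}
\end{theorem}

\begin{proposition}\label{bench}
The same statements hold for the data $(B,X,Y)$, with $I^{\bi}$ in place of $I^{\pr}$. Here Algorithm 1 uses $\varphi^{\bi}$ and rounds $\hat p_j$ to the nearest possible popularity.
\end{proposition}

The efficiency $\Delta^{\pr}_{aa'}/\Delta^{\bi}_{aa'}$ is thus the weighted $R^2$ of the regression of $\varphi^{\bi}_a-\varphi^{\bi}_{a'}$ on $G$. It equals one exactly when this optimal score is a single linear function of the vote counts, common to all resolutions.

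\section{Examples}

Take two equal communities, $w=(u,-u)$ and $\rho=0$, so that $I^\star=\Delta^\star_{12}/8$.

\subsection{Example 1: Resolutions of Equal Popularity}

Let $p=1/2$ and $m\sim\gamma n\log n$, with no resolution covariate. Let $u=\pm1$ with probability $\alpha/2$ each, and $u=0$ otherwise. Then
\[I^{\pr}=\frac{8\gamma s^2\alpha^2}{1+4s\alpha},\qquad I^{\bi}=2\gamma s\,\E\bigl[\E(u\mid G)^2\bigr].\]
The posterior mean is bounded and nonconstant, hence nonlinear, so $I^{\pr}<I^{\bi}$.

The case $\alpha=1$ is the standard symmetric bipartite blockmodel, and $I^{\pr}$ then agrees with the Gaussian mixture formula of \cite{nd}. For $s=1/4$, the exact recovery threshold is $\gamma=4$ from the projection and $\gamma\approx3.63$ from the network.

If $4s=\alpha^{-1/2}$ and $\alpha\to0$, then $\E[\E(u\mid G)^2]\sim\alpha$. The two thresholds are then asymptotic to $2/\alpha$ and $2/\sqrt\alpha$. The loss is therefore unbounded when divisive resolutions are rare.

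\subsection{Example 2: Resolutions of Unequal Popularity}

Let $m\gg n\log n$, and let $u$ be a uniform sign independent of $(p,X)$. Then
\[I^{\pr}=\frac{\beta}{2\,\E\nu^2},\qquad I^{\bi}=\frac\beta2\,\E\nu^{-2}.\]
Suppose that half of the resolutions have popularity $0.5$ and half have popularity $0.95$. Exact recovery from the projection then needs about $7.4$ times as many resolutions.

\section{Conclusion}

Above the counting bound, the best possible use of a one-mode projection has the same error exponent as a linear discriminant. This proves that working with the bipartite network, as advocated in \cite{krs}, can be necessary, and it measures the gain exactly. The results do not cover $m\le m_*$, sparse networks, or projections that weight each resolution by its observed degree, such as the operator of \cite{krs}.

\section{Supplementary}

\subsection*{Proof of Lemma 1}

The bound is trivial if $m/(n\log n)\to\infty$. Passing to subsequences, assume $m\asymp n\log n$. Let $\Theta$ denote the marks. For $n'\asymp n$ and $m'\le m_0$, let $B'$ be the upper left $n'\times m'$ submatrix of $B_{S_0}$, and put
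\[W'=B'B'^\top,\qquad \mathcal H(n',m')=H(B'\mid W',\Theta).\]
We use the Littlewood--Offord bound: a signed sum of $d$ independent Bernoulli variables, with parameters bounded away from $0$ and $1$, has atoms of size $O(d^{-1/2})$.

\paragraph{Step 1: Extracting entropy from uncertain columns.}
Let $\Theta'$ contain $\Theta$. Suppose that, given $\Theta'$, a vector $b$ is independent of $B'$ and has independent Bernoulli entries of the above kind. Let $S$ consist of $k\ge\sqrt n$ columns, and put $v=B'_{S^c}b_{S^c}$. We claim that
\begin{equation}\label{extract}
H(B'b\mid v,W',\Theta')\ge\frac{\log k}{2kh}H(B'_S\mid W',\Theta')-o(n\log n).
\end{equation}

Let $r_i$ be row $i$ of $B'_S$, and let $\mathcal F_i=(r_1,\dots,r_{i-1},v,b_{S^c},W',\Theta')$. Given $\Theta'$, the pair $(r_i,\mathcal F_i)$ is independent of $b_S$. Let $L_i$ be the event that $\PP(r_i\mid\mathcal F_i)\le e^{-k/\log k}$.

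Let $P_0$ be the product law with parameters $p_j$. Then $-k^{-1}\log P_0(r_i)\to h$ in $L^1$. Also, the positive part of $\log\{P_0(r_i)/\PP(r_i\mid\mathcal F_i)\}$ has mean at most one. Hence
\[H(r_i\mid\mathcal F_i)\le kh\,\PP(L_i)+o(k).\]

Suppose that $\PP(L_i\mid\mathcal F_i)\ge1/k$. Given $\mathcal F_i$ and $L_i$, the atoms of $r_i$ are at most $ke^{-k/\log k}$. By the volume of a Hamming ball, two independent copies differ in at least $k/\log^3k$ places with probability at least $1-1/k$. Their inner products with $b_S$ therefore agree with probability at most $k^{-1/2+o(1)}$. Shannon entropy is at least minus the logarithm of the collision probability, so
\[H(r_i^\top b_S\mid b_S,\mathcal F_i)\ge(\PP(L_i)-1/k)(\tfrac12-o(1))\log k.\]
Summing over $i$ proves \eqref{extract}, because $\sum_iH(r_i\mid\mathcal F_i)\ge H(B'_S\mid W',\Theta')-O(n\log n)$.

\paragraph{Step 2: The projection saturates the counting bound.}
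Fix $\gamma<1/(4h)$. Put $L=\lfloor\log n/(4h)\rfloor$, $k=\lceil\sqrt n\rceil$ and
\[M(n')=\lfloor\gamma n\log n\rfloor-(n-n')L.\]
Consider $n'\le n$ with $M(n')\ge0$. For these, $n'\asymp n$ and $M(n')\le\gamma n'\log n$.

Let $n'<n$ and $k\le m'\le M(n')$. Let $b$ be the first $m'$ entries of row $n'+1$, and let $S$ be the last $k$ columns of $B'$. Put $y=B'b$ and $\bar v=\lfloor v/n^{1/4}\rfloor$, coordinatewise. Each coordinate of $y-v$ has variance $O(\sqrt n)$, so $H(\bar v\mid y,\Theta)=O(n)$.

With probability $1-o(1)$, the vector $b_{S^c}$ lies in a set determined by $\Theta$ of size $e^{m'h+o(n\log n)}$. A fixed vector at Hamming distance at least $n$ from $b_{S^c}$ gives the same $\bar v$ with probability at most $(Cn^{-1/4})^{n'}$, since the rows are independent given $\Theta$. As $\gamma h<1/4$, a union bound shows that $(\bar v,B',\Theta)$ locates $b_{S^c}$ within distance $n$, with probability $1-o(1)$. A ball of this radius has $e^{o(n\log n)}$ points. Thus $H(b_{S^c}\mid\bar v,B',\Theta)=o(n\log n)$, and
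\[I(y;v\mid W',\Theta)\ge H(\bar v\mid B',\Theta)-O(n)=m'h-o(n\log n).\]

We now add \eqref{extract} to this bound. The chain rule gives
\[H(B'_S\mid W',\Theta)=\mathcal H(n',m')-\mathcal H(n',m'-k)\]
and $\mathcal H(n'+1,m')\le\mathcal H(n',m')+H(b\mid\Theta)-H(y\mid W',\Theta)$. We obtain, uniformly in $n'$ and $m'$,
\begin{equation}\label{rec}
\mathcal H(n'+1,m')\le\mathcal H(n',m')-\frac Lk\bigl\{\mathcal H(n',m')-\mathcal H(n',m'-k)\bigr\}+o(n\log n).
\end{equation}

Let $A(n')=\sum_{m'\le M(n')}\mathcal H(n',m')$. Adding a column increases $\mathcal H$ by an amount in $[0,n]$. When \eqref{rec} is summed over $m'$, its middle terms therefore telescope to $-L\mathcal H(n',M(n'))+O(Lkn)$. This cancels the $L$ new terms of $A(n'+1)$, each of which is at most $\mathcal H(n',M(n'))+O(n\log n)$. The terms with $m'<k$ contribute $O(n^2)$. Hence
\[A(n'+1)\le A(n')+o(n^2\log^2n).\]
At the smallest $n'$ we have $M(n')<L$, so $A(n)=o(n^3\log^2n)$. The bound on column increments also gives $\mathcal H(n,M(n))^2\le2nA(n)$. Thus $\mathcal H(n,M(n))=o(n^2\log n)$.

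The projection of $M(n)$ columns therefore has conditional entropy $(\gamma h+o(1))n^2\log n$. This entropy increases with the number of columns. It is at most $(\frac14+o(1))n^2\log n$, since each entry has variance $O(m)$. Letting $\gamma\uparrow1/(4h)$ gives
\begin{equation}\label{sat}
H(W'\mid\Theta)=(\tfrac14+o(1))n^2\log n\qquad\text{for }n'=n,\ m_*\le m'\le m_0.
\end{equation}

\paragraph{Step 3: Conclusion.}
Now let $S$ be the last $k=\lfloor m_0-m_*\rfloor\asymp m$ columns. The quantity $I(B_S;W_0\mid\Theta)$ is a difference of two entropies in \eqref{sat}. Hence $H(B_S\mid W_0,\Theta)=knh-o(n^2\log n)$.

Let $\Theta'$ consist of $\Theta$ and all the $G_j$. This lowers the entropy by $O(m\log n)$ and makes the new country's votes conditionally independent of $B$. By \eqref{extract},
\[H(v_0\mid W_0)\ge\tfrac n2\log m-o(m).\]
W.o.p., $v_0$ lies in a fixed box of side $2\sqrt m\log n$, which has $m^{n/2}e^{o(m)}$ points. So the positive part of $-\log\PP(v_0\mid W_0)-\frac n2\log m$ has mean $o(m)$. By the last display, so does its negative part. Markov's inequality completes the proof. \hfill$\square$

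\subsection*{Proof of Lemma 2}

By Hoeffding's inequality, diffuseness has two consequences, each with a negligible exceptional probability. For a fixed vector $\alpha$, we have $|\alpha^\top x|=o(|\alpha|\sqrt k)$. Also, two independent samples from $\mu$ differ in at least $ck$ places. Let $x'$ be an independent copy of $x$, and let $\Gamma=\E_\mu xx^\top$.

\paragraph{Step 1: The mean.}
Put $y_j(x)=(1+x\chi_j)e^{x\zeta^\top\xi_j}$ and $g_j=\zeta^\top\E[\chi_j\xi_j]+\frac12\zeta^\top\E[\xi_j\xi_j^\top]\zeta=O(\kappa)$. Taylor expansion gives
\[\log\E y_j(x)=x\zeta^\top\E\xi_j+x^2g_j+O(\kappa^{3/2}+\kappa|\E\xi_j|^2).\]
Since $x_j^2=\bar b_j(1-\bar b_j)+(1-2\bar b_j)x_j$, it follows that
\[\prod_j\E y_j(x_j)=e^{\zeta^\top\mathfrak m+\zeta^\top V\zeta/2}M(x),\qquad M(x)=\exp\{\alpha^\top x+O(k^{-1/2}\log^2n)\},\]
where $|\alpha|^2=O(\log^2n/k)$. The exponent of $M$ is always $O(\log n)$, and it is $o(\log n)$ outside a negligible event. Using $|\E_\mu x|^2\le k\omega$ and $\|\Gamma\|\le k\sqrt\omega$, we get
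\begin{equation}\label{M}
|\E_\mu M-1|+\E_\mu|M-1|^2\le n^{o(1)}\sqrt\omega .
\end{equation}
This bounds the squared bias in (i).

\paragraph{Step 2: The variance.}
Write $u_j(x)=y_j(x)/\E y_j(x)-1$. Then $u_j(x)=x\psi_j+O(\kappa)$ in $L^2$, where $\psi_j=\chi_j+\zeta^\top(\xi_j-\E\xi_j)$ and $\E|\psi_j|^2=O(\kappa)$. With $d_j=\E[u_j(x_j)\overline{u_j(x'_j)}]$, the variance in (i) equals
\[\E_{\mu\otimes\mu}\Bigl[M(x)\overline{M(x')}\Bigl\{\prod_j(1+d_j)-1\Bigr\}\Bigr].\]
The part that is linear in the $d_j$ is
\[\sum_j\E|\E_\mu Mu_j|^2\le C\kappa|\E_\mu Mx|^2+Ck\kappa^2\E_\mu|M|^2.\]
This is at most $n^{o(1)}\omega$ by \eqref{M}, because $|\E_\mu Mx|^2\le2|\E_\mu x|^2+2\|\Gamma\|\,\E_\mu|M-1|^2$.

Next, $\sum_jd_j=r+O(k\kappa^{3/2})$, where $r=\sum_j\E|\psi_j|^2x_jx'_j$. The rest of the product is therefore at most $C(r^2+k^2\kappa^3)e^{|r|}$ in modulus. Again $r$ is always $O(\log n)$, and it is $o(\log n)$ outside a negligible event. Finally, $\E_{\mu\otimes\mu}r^2\le C\kappa^2\|\Gamma\|_F^2$. This proves (i).

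\paragraph{Step 3: High frequencies.}
With $b'=\bar b+x'$, we have
\[\E|\Phi(\lambda+it)|^2=\E_{\mu\otimes\mu}\prod_j\E\bigl[(1+x_j\chi_j)(1+x'_j\chi_j)e^{(x_j+x'_j)\lambda^\top\xi_j}e^{i(b_j-b'_j)t^\top\xi_j}\bigr].\]
At $t=0$ the product is at most $\exp\{C\sum_j(\E\chi_j^2+|\lambda||\E\xi_j|+|\lambda|^2)\}$, which is bounded by the stated prefactor. For general $t$, each factor with $b_j\ne b'_j$ is multiplied by the characteristic function of a slightly reweighted $\xi_j$. In the stated range its modulus is at most $e^{-c|t|^2}$. There are at least $ck$ such factors outside a negligible event, which proves (ii). \hfill$\square$

\subsection*{Proof of Theorem 3}

Split the resolutions into a large constant number of nearly equal blocks. Contiguity is transitive, so it suffices to change the tilt on one block $S$, of size $k\asymp m$. Let $S_1$ be another block and let $S_0$ be the remainder. With enough blocks, $S_0$ satisfies the hypothesis of Lemma~\ref{spread}. Let $\tau$ be a uniform bit, and use $f_\tau$ on $S$. Put
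\[v=v_0+B_{S_1}b_{S_1},\qquad y=Bb=v+B_Sb_S.\]
By Lemma~\ref{spread}, we may condition the data in $S_0$ on an event of probability $1-o(1)$ so that every atom of $v_0$ given $W_0$ is at most $m^{-n/2}e^{o(m)}$. This changes both laws by $o(1)$ in total variation.

We give the observer $\mathcal S=(W_0,p_{S\cup S_1},B_{S_1})$, the matrix $B_S$, the vector $y$, and some \emph{extra data}. The extra data are $\sum_{j\le m}b_j$, $\sum_{j\in S}p_jb_j$, some coordinates of $b_S$, and some coordinates of $v$. The two numbers of revealed coordinates are independent and uniform on $\{0,\dots,\ell-1\}$, where $\ell=\lfloor n^{0.9}\rfloor$. Their positions are drawn uniformly with replacement and are known. Given the positions, the extra data take $e^{o(n)}$ values.

This observation determines the projection. It therefore suffices to show that the posterior log odds of $\tau$ are tight. We first show that adding noise to $y$ loses almost nothing, and then analyse the noisy experiment.

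\paragraph{Step 1: Properties of the posterior of $b_S$.}
Fix $i$ and condition on $(\tau,\mathcal S,B_S)$. The law of $b_S$ has density at most $e^{o(k)}$ relative to $\bigotimes_j\Bern(p_j)$. Given $b_S$ as well, each value of $(y,v_i,\text{extra data})$ has probability at most $m^{-n/2}e^{o(m)}$. W.o.p.\ this triple lies in a set of size $m^{n/2}e^{o(m)}$. Hence, w.o.p., its realized value has probability at least $m^{-n/2}e^{-o(m)}$ when $b_S$ is averaged out. By Bayes' rule, the posterior of $b_S$ is diffuse w.o.p.

The same holds if we condition on less, keeping $p_S$, or add independent noise. Indeed, this multiplies the posterior probability of the true value by more than $e^n$ with probability at most $e^{-n}$. In particular, all these posteriors have mean within $o(\sqrt k)$ of $p_S$.

We also use the argument of \cite{mon,rt}. Let $\mathcal F$ consist of the revealed coordinates together with any data that do not involve the choice of their number or positions. Let $U_0$ be a further such variable, of entropy $O(\log n)$. Averaging the chain rule over the number of revealed coordinates gives
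\[\frac1k\sum_jI(b_j;U_0\mid\mathcal F)\le\frac{H(U_0)}\ell,\qquad\frac1{k^2}\sum_{j,j'}I(b_j;b_{j'}\mid\mathcal F,U_0)\le\frac{\log2}\ell .\]
Take $\bar b=\E[b_S\mid\mathcal F]$, and let $\mu$ be the law of $b_S$ given $(\mathcal F,U_0)$. Pinsker's inequality gives
\begin{equation}\label{pin1}
\E\omega=O(\log n/\ell).
\end{equation}
In the same way, orthogonality of martingale increments gives
\begin{equation}\label{pin2}
\frac1n\sum_i\E\,\mathrm{Var}\bigl(\E[\tau\mid\mathcal F,v_i]\bigm|\mathcal F\bigr)\le\frac1\ell .
\end{equation}

\paragraph{Step 2: The conditional law of one coordinate.}
Let $\mathcal O$ be the observation, possibly with independent noise added to coordinates of $y$ other than $i$. Let $\mathcal R$ be $\mathcal O$ without $y_i$ and without row $i$ of $B_S$. Put $\bar b=\E[b_S\mid\mathcal R]$, let $\mu$ be the law of $b_S$ given $(\mathcal R,\tau,v_i)$, and let $\xi_j=B_{ij}-p_j$.

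Given $(\mathcal R,\tau,v_i,b_S)$, the $\xi_j$ are independent. The law of $\xi_j$ is an affine function of $b_j$, and we take its value at $\bar b_j$ as reference law. The density is then $1+x_j\chi_j$, where $\chi_j=O(\theta^2)$ by the last property of a tilt. By \eqref{post} below, applied to the column without row $i$, we have $|\E\xi_j|\le C\sqrt\kappa(1+|G_j|)$. So Lemma~\ref{clt} applies w.o.p. Put
\[U=\sum_{j\in S}x_j\xi_j=y_i-v_i-\sum_{j\in S}p_jb_j-\sum_{j\in S}\bar b_j\xi_j .\]
This variable is determined by $(\mathcal O,v_i)$. It lies in a coset of $\mathbb Z$ determined by $(\mathcal R,\xi)$. The joint density of $(\xi,U)$, relative to the reference law and counting measure, is
\begin{equation}\label{inv}
q(u)=\frac1{2\pi}\int_{-\pi}^{\pi}\Phi(\lambda+it)e^{-(\lambda+it)u}\,dt\qquad(\lambda\in\mathbb R).
\end{equation}

We draw two conclusions. First, $k\theta^4=o(1)$, so Lemma~\ref{clt}(ii) and Parseval's identity give $\E\sum_uq(u)^2\le Ck^{-1/2}$. By Jensen's inequality, the entropy of $U$ given $\xi$ is at least $\frac12\log k-C$. Apply this reasoning with $(S_1,v,v_0)$ in place of $(S,y,v)$, and sum over $i$. This gives
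\begin{equation}\label{ent}
H(v\mid\mathcal S)\ge\tfrac n2\log m-O(n).
\end{equation}

Second, let $g$ be the $N(0,V_0)$ density, where $V_0=\sum_j\bar b_j(1-\bar b_j)\nu_j\asymp k$ depends only on $\mathcal R$. We have $\mathfrak m=O(k\theta^2)$ and $V-V_0=O(\sqrt{k\log n})$. Thus Lemma~\ref{clt}(i) holds with $(\mathfrak m,V,\omega)$ replaced by $(0,V_0,\omega')$, where $\omega'=\omega+1/n$. Put
\[\delta=n^{-0.15},\qquad\sigma=\delta\sqrt k,\qquad r=q/g.\]
Fix an integer $|N|\le\sigma\log n$. Call $u$ \emph{central} if $|u|\le A\sqrt{k\log n}$. For large $A$, Hoeffding's inequality shows that $U$ and $U-N$ are central with probability $1-O(n^{-2})$. For central $u$, the ratio $\varrho(u)=g(u+N)/g(u)$ is $1+O(\delta\log^2n)$. With sums over central $u$, we claim that
\begin{equation}\label{local}
\begin{aligned}
\E\sum_ug(u)\{r(u)-1\}^2&\le n^{o(1)}\omega',\\
\E\sum_ug(u)\{r(u+N)-r(u)\}^2&\le n^{o(1)}\delta^2\omega'.
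\end{aligned}
\end{equation}

To see this, subtract the inversion formula for $g$ from \eqref{inv}. Take $\lambda=\lfloor u\rfloor/V_0$, which is constant on each unit interval and satisfies $e^{\lambda^2V_0/2-\lambda u}=O(\sqrt k)g(u)$. Use Lemma~\ref{clt}(i) for $|t|\le A'\sqrt\kappa$ and (ii) elsewhere, with $A'$ large. Minkowski's inequality gives the first bound. For the second, use the same $\lambda$ at $u+N$. The integrand acquires the factor $e^{-(\lambda+it)N}/\varrho(u)-1$. This is $O(\delta\log^2n)$ in the first range and $O(1)$ in the second.

\paragraph{Step 3: Adding Gaussian noise.}
Let $\eta(y_i)=\E[\tau\mid\mathcal O]$. Suppose that $N(0,\sigma^2)$ noise is added to $y_i$, and let $N$ be the noise rounded to the nearest integer. The minimum mean squared error for $\tau$ increases by at most $\E\{\eta(y_i)-\eta(y_i+N)\}^2$. W.o.p.\ $|N|\le\sigma\log n$, and we fix such a value.

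Given $\mathcal R$, consider three measures on $(\tau,v_i,\xi,y_i)$. The first, $P$, is the true law. The second is $P'=\varrho(U)P$, with $\varrho=1$ outside the central range. The third, $P''$, is the law of $(\tau,v_i,\xi,y_i-N)$. The corresponding posterior means of $\tau$ given $(\xi,y_i)$ are $\eta(y_i)$, a function $\eta'$, and $\eta(y_i+N)$.

We have $\eta'-\eta=\mathrm{Cov}(\tau,\varrho\mid\mathcal O)/\E[\varrho\mid\mathcal O]$, and $\varrho$ is a function of $(\mathcal O,v_i)$. Hence
\[(\eta'-\eta)^2\le n^{o(1)}\delta^2\,\mathrm{Var}\bigl(\E[\tau\mid\mathcal O,v_i]\bigm|\mathcal O\bigr).\]

The $P'$-integral of $\{\eta'-\eta(y_i+N)\}^2$ is at most a constant times the squared Hellinger distance between $P'$ and $P''$. To see this, apply $\bigl|\alpha/|\alpha|-\alpha'/|\alpha'|\bigr|\le2|\alpha-\alpha'|/|\alpha|$ to the vectors of square root densities indexed by $\tau$. For $r,r'\ge0$ we have
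\[(\sqrt r-\sqrt{r'})^2\le2(r-r')^2+2|r-r'||r-1|.\]
By \eqref{local} and the Cauchy--Schwarz inequality, the expected squared Hellinger distance is at most $n^{o(1)}\delta\,\E\omega'+O(n^{-2})$. Also $P\le2P'$.

Now add noise to all coordinates of $y$, one at a time, in a uniformly random order. When $l$ coordinates remain, the next one is uniform among them. By \eqref{pin2}, its expected variance term is at most $n/(l\ell)$. Together with \eqref{pin1}, this bounds the total increase in mean squared error by
\[n^{o(1)}\Bigl(\frac{n\delta}\ell+\frac{n\delta^2}\ell\Bigr)+O(n^{-1})=o(1).\]
The posterior means before and after adding noise therefore differ by $o(1)$ in $L^2$. It remains to prove contiguity when $y$ is replaced by $y+N(0,\sigma^2I)$.

\paragraph{Step 4: Separating each column from its vote counts.}
Put $\varepsilon_n=n^{-1/2}\log^2n$. Consider a column $j\in S$ with $|G_j|\le\log n$, and a community of size $n_a$ in which this column has $t$ ones. Let $t^\circ=\lfloor n_ap_j\rfloor$. Switch off $l$ uniformly chosen ones, and switch on $l+t^\circ-t$ uniformly chosen zeros. Here $l$ is an unbiased random rounding of the solution of
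\[\frac lt+\frac{l+t^\circ-t}{n_a-t}=\varepsilon_n.\]
Both numbers are positive and of order $\varepsilon_nn$. Do this in every community, and call the result $\Xi_j$.

Given $p_j$, the vector $\Xi_j$ is uniform with the counts $t^\circ$, and it is independent of $(G_j,b_j,\tau)$. Within each community,
\[\E[\Xi_j\mid B_j,p_j]-t^\circ/n_a=(1-\varepsilon_n)(B_j-t/n_a).\]
Let $\Lambda=Z\,\mathrm{diag}(\sqrt n/n_a)$, so that $\|\Lambda\|=O(1)$, and define
\[\Psi_j=p_j+\frac{\Xi_j-t^\circ/n_a}{1-\varepsilon_n},\qquad D_j=\Psi_j+\Lambda G_j-B_j .\]
Then $\E[D_j\mid B_j,p_j]=0$ and $Z^\top D_j=0$. If $|G_j|>\log n$, draw $\Xi_j$ independently with the same uniform law and set $D_j=0$. W.o.p.\ there is no such column, and then
\begin{equation}\label{dec}
y+\sum_{j\in S}b_jD_j=v+\Psi b_S+\Lambda\sum_{j\in S}b_jG_j.
\end{equation}

We show that $\sum_jb_jD_j$ can be absorbed into the noise. Condition on $(B,b,p)$. Let $C_j$ be the covariance of $D_j$, and let $D_j'$ be an independent copy. The entries of $D_j$ are $O(1)$ at switched positions and $O(\varepsilon_n)$ elsewhere. The overlap of two switched sets is a sum of hypergeometric variables with mean $O(\log^4n)$. Hence
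\[\E|D_j^\top D'_j|^d\le d!\,(C\log^4n)^d\qquad(d\ge1).\]
In particular $\|C_j\|_F=O(\log^4n)$, so the same moment bound holds for $\tilde D_j\sim N(0,C_j)$.

Add $N(0,\sigma^2I/2)$ to both $D_j$ and $\tilde D_j$. By Cauchy--Schwarz with respect to this Gaussian law, the squared total variation distance between the sums is at most
\[\sum_{d\ge3}\frac{\|\E D_j^{\otimes d}-\E\tilde D_j^{\otimes d}\|_F^2}{d!\,(\sigma^2/2)^d}\le n^{o(1)}\sigma^{-6}.\]
Here we used $\|\E D_j^{\otimes d}\|_F^2=\E(D_j^\top D_j')^d$. In the presence of this noise, replacing every $D_j$ by $\tilde D_j$ therefore costs $n^{o(1)}k\sigma^{-3}=o(1)$.

Let $\bar C=\E[\sum_jb_jC_j\mid\tau=0]$. The summands are independent given $\tau$, and $\E|f_0-f_1|=O(\sqrt\kappa)$. Under either value of $\tau$, it follows that
\[\E\Bigl\|\sum_jb_jC_j-\bar C\Bigr\|_F\le n^{o(1)}\sqrt k=o(\sigma^2).\]
The matrix $\bar C$ is invariant under permutations within communities, satisfies $\bar CZ=0$, and has trace $O(\varepsilon_nnk)$. Its nonzero eigenvalues thus have multiplicities of order $n$, and $\|\bar C\|=O(\varepsilon_nk)=o(\sigma^2)$.

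Consequently, jointly with $\tau$ and the original data, $\sum_jb_jD_j+N(0,\sigma^2I-\bar C)$ is within $o(1)$ in total variation of independent $N(0,\sigma^2I)$ noise. Write $N(0,\sigma^2I-\bar C)=N_1+\Lambda N_2$ with independent Gaussian terms, where $N_2\sim N(0,c\sigma^2I_K)$ and $\mathrm{Cov}(N_1)\succeq\sigma^2I/2$. Put
\[y'=v+\Psi b_S+N_1,\qquad T=\sum_{j\in S}b_jG_j+N_2,\qquad\mathcal E=(\mathcal S,\Xi,y',\text{extra data}).\]
Given $(p_S,\Xi,G_S)$, the matrix $B_S$ is independent of $(b,v,\tau)$. By \eqref{dec}, the noisy observation can thus be simulated from $(\mathcal E,G_S,T)$, up to $o(1)$ in total variation, without knowing $\tau$.

\paragraph{Step 5: Contiguity in the separated experiment.}
Since $\E[f_\tau\mid p]=0$, the pair $(\mathcal E,b_S)$ is independent of $\tau$. Let $\mu$ be the law of $b_S$ given $\mathcal E$, and let $\bar b$ be its mean. Given $(\mathcal S,\Xi,b_S)$, the density of $y'$ is at most $m^{-n/2}e^{o(m)}$. The argument of Step 1, with volumes in place of cardinalities, shows that $\mu$ is diffuse w.o.p. The bound \eqref{pin1} also holds.

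The differential entropy of $y'$ is at most $\frac n2\log m+O(n)$, because its coordinates have variance $O(m)$. An integer vector observed in standard Gaussian noise has conditional entropy $O(n)$. Hence the differential entropy of $v+N_1$ given $\mathcal S$ is at least $H(v\mid\mathcal S)-O(n)$. By \eqref{ent}, $I(b_S;\mathcal E\mid p_S)=O(n)$. The prior of $b_S$ is a product law, so Pinsker's inequality yields
\begin{equation}\label{mean}
\E|\bar b-p_S|^2=O(n).
\end{equation}

Given $(\mathcal E,b_S,\tau)$, the $G_j$ are independent, with densities $1+f_\tau\cdot(b_j-p_j)/\nu_j$ relative to their laws given $p_j$. Let $\bar P_\tau$ be the product law obtained by replacing $b_j$ with $\bar b_j$. Apply Lemma~\ref{clt} under $\bar P_\tau$, with
\[\xi_j=G_j,\qquad\chi_j=f_\tau/\{\nu_j+f_\tau\cdot(\bar b_j-p_j)\}.\]
Relative to $\bar P_\tau$ and Lebesgue measure, the density of $(G_S,T-\sum_j\bar b_jG_j)$ has Fourier transform $\Phi(it)e^{-c\sigma^2|t|^2/2}$ in its second argument.

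Use part (i) for $|t|\le A\sqrt\kappa$, part (ii) up to a small constant, and the Gaussian factor beyond that. At every point, the density then differs from that of $N(\mathfrak m_\tau,V_\tau+c\sigma^2I)$ by at most $k^{-K/2}n^{o(1)}\sqrt\omega$ in mean. Integrate over the ball of radius $\sqrt k\log n$, which carries almost all of the Gaussian mass. By \eqref{pin1}, the joint law is within $o_P(1)$ in total variation of
\[\bar P_\tau\otimes N(\mathfrak m_\tau,V_\tau+c\sigma^2I).\]

It remains to compare these two laws. The density of $\bar P_\tau$ is a product of independent factors that have mean one and are uniformly $1+o(1)$. Their variances sum to $O(\kappa|\bar b-p_S|^2)$. This is $O_P(1)$ by \eqref{mean}, since $k\ge cn\log n$. So the log likelihood ratio of $\bar P_0$ and $\bar P_1$ is tight under both laws.

Next, $V_0$ and $V_1$ have eigenvalues of order $k$ and differ by $o(k)$. Let $d(p)=\E[(f_0-f_1)G\mid p]$. This is $O(\sqrt\kappa)$, and it has mean zero by hypothesis. We have
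\[\mathfrak m_0-\mathfrak m_1=\sum_jd(p_j)\Bigl\{1+\frac{(1-2p_j)(\bar b_j-p_j)}{\nu_j}-\frac{(\bar b_j-p_j)^2}{\nu_j}\Bigr\}.\]
The first of the three sums has independent centred terms, and the second is a conditional expectation of such a sum. Both are therefore $O_P(\sqrt{\log n})$. By \eqref{mean}, the third is $O_P(n\sqrt\kappa)=o_P(\sqrt k)$. So the two Gaussian laws are within $o_P(1)$ in total variation, and mutual contiguity follows. \hfill$\square$

\subsection*{Proof of Theorem 4}

For notational convenience, let the network have $n+1$ countries. W.o.p.\ the label proportions are $\pi+o(1)$, and we condition on such labels.

\paragraph{Step 1: Testing one country.}
The log likelihood ratio of a column, for leanings $w$ against leanings zero, is $\sqrt n\,\theta\,w^\top G/\nu+O(n\theta^2)$. Together with $\E[w\mid p]=0$, this gives
\begin{equation}\label{post}
\theta\,|\E[w\mid p,G]|\le C\theta^2\sqrt n\,(1+|G|)\le C\sqrt{\log n/m}\,(1+|G|).
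\end{equation}
Changing one vote multiplies the likelihood ratio by $1+O(\theta)$. Hence $f_a=\theta\E[w(a)\mid p,G]$ is a tilt. After $(w,X)$ is averaged out, a new country with label $a$ votes with this tilt. Call the resulting law $P_a$.

Let $a,a',\lambda$ attain \eqref{exponent}. The maximized function is concave, positive inside $[0,1]$ and zero at its ends, so $0<\lambda<1$. Let $\bar G$ be $G$ with its coordinates clipped at $\pm\log n$ and then centred given $p$. Define a tilt $f^{\rm lin}=\nu\,\alpha^\top\bar G$ by solving
\[\E[\nu G\bar G^\top]\,\alpha=\E[(f_a-f_{a'})G]=\theta^2\sqrt n\,\{\Pi\Omega(e_a-e_{a'})+o(1)\}.\]
Then $m\E[(f^{\rm lin})^2/\nu]=(\Delta^{\pr}_{aa'}+o(1))\log n$.

Let $Q_a$ and $Q_{a'}$ be the laws under which the new country votes with the tilts $f_a-\lambda f^{\rm lin}$ and $f_{a'}+(1-\lambda)f^{\rm lin}$, respectively. Under both, its covariates are drawn from $F_*\propto F_a^{1-\lambda}F_{a'}^\lambda$. The difference of the two tilts is orthogonal to $G$. By Theorem~\ref{contig}, the two laws of $(W,Y)$ are mutually contiguous.

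Write $I=I^{\pr}$. On the data $(p,B,b,Y)$, the variable $\log(dQ_a/dP_a)$ has variance $O(\log n)$ under $Q_a$. Its mean is
\[\bigl\{\tfrac12\lambda^2\Delta^{\pr}_{aa'}+\rho\,\mathrm{KL}(F_*\,\|\,F_a)+o(1)\bigr\}\log n=(I+o(1))\log n,\]
because the derivative in \eqref{exponent} vanishes at $\lambda$. The same holds for $a'$. Thus, for every event $E$,
\begin{equation}\label{change}
P_a(E)\ge n^{-I-o(1)}\{Q_a(E)-o(1)\},\qquad P_{a'}(E)\ge n^{-I-o(1)}\{Q_{a'}(E)-o(1)\}.
\end{equation}
By contiguity, a test based on $(W,Y)$ has total error bounded away from zero under $Q_a$ and $Q_{a'}$. Its total error under $P_a$ and $P_{a'}$ is therefore at least $n^{-I-o(1)}$.

Any estimator yields a test for country $i$, by aligning its output with the true labels of the other countries. This alignment is the optimal one whenever the misclustering rate is below a small constant. By Markov's inequality, the average error of these tests is at most a constant times the expected misclustering rate. This proves the first claim of (i).

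\paragraph{Step 2: Failure of exact recovery.}
Suppose that $I<1-\epsilon$ with $\epsilon>0$. For each $i$ with $z_i=a$, let $z^i$ be $z$ with this label changed to $a'$. Let $Q^i_a$ and $Q^i_{a'}$ be the laws above, with $i$ as the new country. Consider the event
\[E=\Bigl\{\sum_{i:z_i=a}\frac{P_{z^i}(W,Y)}{P_z(W,Y)}\le n^\epsilon\Bigr\}.\]
We have $\sum_iP_{z^i}(E)\le n^\epsilon$. By symmetry, each term is $O(n^{\epsilon-1})$. So $Q^i_{a'}(E)\to0$ by \eqref{change}, and $Q^i_a(E)\to0$ by contiguity.

We next show that the average of the $Q^i_a$ is close to $P_z$. Let $L_i=dQ_a^i/dP_z$. One column contributes to $L_i$ a factor $1+\psi\cdot(B_{ij}-q)$, where $q=p_j+f_a$ and $\psi=-\lambda f^{\rm lin}/\{q(1-q)\}$. Here $\E\psi^2=O(\log n/m)$.

Take another country $i'$ with label $a$. Condition on $p_j$ and on all votes other than those of $i$ and $i'$. Both $\psi$ and $q$ depend on $B_{i'j}$ only to order $\theta^2$. Replace $q$ by its value $q_0$ at $B_{i'j}=0$, and replace the two votes by independent $\Bern(q_0)$ variables. On average this changes the expected product of the two centred factors by $O(\theta^2\log n/m)$. After the replacement, the expected product is the square of a quantity of order $\theta^2$. The covariance of the two factors is therefore $O(\theta^4+\theta^2\log n/m)=o(1/m)$. The covariate factors are independent, so $\E L_iL_{i'}=1+o(1)$.

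By Step 1, $L_i\mathbf 1\{L_i\le n^{1-\epsilon}\}$ has mean $1-o(1)$, and its second moment is at most $n^{1-\epsilon}$. The average of these truncated variables thus tends to one in $L^2$. Hence the average of the $L_i$ tends to one in $L^1$, and $P_z(E)\to0$.

Outside $E$, the posterior probability of the true labelling is $O(n^{-\epsilon})$. An estimator recovers at most $K!$ labellings exactly, so its probability of success tends to zero.

\paragraph{Step 3: The initial partition.}
Let $A=B-\mathbf 1p^\top$, with country $i$ deleted. Its columns are i.i.d.\ and uniformly sub-Gaussian. The sample covariance of $m\ge n$ such vectors is w.o.p.\ within $O(\sqrt{n/m})$ of its mean in spectral norm \cite{ver}. Together with Bernstein's inequality, this gives, w.o.p.,
\begin{equation}\label{conc}
\|AA^\top-m\E[\nu]I-m\theta^2Z\Omega Z^\top\|=O(\sqrt{nm}),\qquad\Bigl|\theta\sum_jw_j(a)A_j\Bigr|=O(\sqrt{m\log n}).
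\end{equation}
Since $JB=JA$, the rank $K$ approximation in the algorithm is within squared Frobenius distance $O(nm)$ of $m\theta^2JZ\Omega Z^\top J$. Rows of the latter matrix from different communities are at squared distance at least $cm\log n$. Each mislabelled row therefore contributes at least $cm\log n$ to a total of $O(nm)$, as in \cite[Lemma 5.3]{lr}. So $K$-means mislabels $O(n/\log n)$ countries.

The statistics used for naming are then consistent. By (A3), the names are correct up to a symmetry of the model. There are finitely many symmetries and the estimates below hold for each, so we may take it to be the identity.

\paragraph{Step 4: Refinement.}
We have $\hat G_j=(I-\pi\mathbf 1^\top)G_j+DA_j$ for a matrix $D$ with $\|D\|=o(1)$. Since $\Sigma\mathbf 1=\E[\nu^2]\pi$ and $\Omega\pi=0$, we have $\pi^\top c_a=0$. Thus $\varphi_a(\hat G_j)-\varphi_a(G_j)=c_a^\top DA_j$.

By \eqref{conc}, these differences have sum of squares $o(m)$. Their inner product with $(\theta w_j(z_i))_j$ is $o(\sqrt{m\log n})$. The centring error is
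\[\sum_j(\hat p_j-p_j)c_a^\top\hat G_j=n^{-3/2}\mathbf 1^\top AA^\top J\hat Zc_a=o(\sqrt{m\log n}),\]
because $J\mathbf 1=0$ and $|\Omega Z^\top\mathbf 1|=o(n)$.

Suppose that $z_i=a$, and condition on the marks and the other countries. W.o.p., the voting part of $T_a-T_{a'}$, including its constant term, is a sum of independent variables with mean $(\frac12\Delta^{\pr}_{aa'}+o(1))\log n$. With the true $G_j$, its coefficients are uniformly $o(1)$ and its variance is $(\Delta^{\pr}_{aa'}+o(1))\log n$. By H\"older's inequality and Hoeffding's lemma, the errors in $\hat G_j$ add only $o(\log n)$ to its log moment generating function. Hence
\[\E e^{-\lambda(T_a-T_{a'})}\le n^{-\lambda(1-\lambda)\Delta^{\pr}_{aa'}/2+o(1)}\Bigl(\sum_yF_a(y)^{1-\lambda}F_{a'}(y)^\lambda\Bigr)^R .\]
Chernoff's bound gives an error probability of at most $n^{-I^{\pr}+o(1)}$ for each country. The final matching succeeds w.o.p., and a union bound gives exact recovery when $I^{\pr}>1$. \hfill$\square$

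\subsection*{Proof of Proposition 5}

For the lower bound, reveal the $p_j$ and put $f_a=\theta\E[w(a)\mid p,X,G]$. Repeat Steps 1 and 2 above with $f_a-f_{a'}$ in place of $f^{\rm lin}$. Then $Q_a=Q_{a'}$, so Theorem~\ref{contig} is not needed. The log likelihood ratio of a column is
\[\sqrt n\,\theta\,w^\top G/\nu-n\theta^2\{w^\top\Pi w/(2\nu)+o_P(1)\}.\]
By the central limit theorem, the variables $f_a/(\theta^2\sqrt n)$ converge in law, jointly with $p$, to $\nu\varphi_a^{\bi}$. The bound \eqref{post} gives uniform integrability. Hence $m\E[(f_a-f_{a'})^2/\nu]\sim\Delta^{\bi}_{aa'}\log n$, as required.

For the upper bound, rounding recovers every $p_j$ w.o.p., so there is no centring error. The scores are Lipschitz in $G$. They are unchanged by adding multiples of $\pi$ to $G$, because $\pi^\top w=0$. Their errors therefore again have sum of squares $o(m)$.

If $s>0$, then $\theta^2m=O(\log n)$, and Cauchy--Schwarz bounds the inner product of these errors with $(\theta w_j(z_i))_j$ by $o(\sqrt{m\log n})$. If $s=0$, the scores are linear for each value of $(p,X)$, and the second bound in \eqref{conc} holds within each such class. The rest of Step 4 is unchanged. \hfill$\square$

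\end{document}
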